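# Pooling Without Knowing the Pools: Exact Discord Mining in Multidimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discord mining in a multidimensional time series can be accelerated by adding dimensions together and examining the sums. This relies on the members of a pool finding their neighbors at a common position. We ask how much it costs not to know which dimensions can be pooled. The fewest pools needed is NP-hard to approximate within a factor $d^{1-\varepsilon}$, where $d$ is the dimensionality. Nevertheless, the running time that the best pools would give can be attained without finding them. Suppose the $dN$ test subsequences, each of length $m$, can be covered by $s$ blocks, where a block is a set of dimensions that share their alignments to the $n$ training positions over an interval of time. We find the exact discord in time $\tilde O(d(n+N)+s(n+dm))$, given neither the blocks nor $s$. When $dm=O(n)$, this is the cost of reading the data and running $s$ pooled tests, up to logarithmic factors. For periodic data with few irregularities, the time is nearly linear. The number of distance calls is optimal, up to logarithmic factors, among algorithms that treat the distance as a black box.

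## I. Introduction

The discord of a time series is the subsequence that lies farthest from its nearest neighbor [2], and the matrix profile is the standard tool for finding it [3]. With $d$ dimensions, each having $N$ test subsequences and $n$ training subsequences, the $d$ matrix profiles take $O(dNn)$ time. Yeh et al. [1] hash the dimensions into $k\approx\sqrt d$ groups and compute one matrix profile for the signed sum of each group. This gives an approximate discord in time $O(d(n+N)+kNn)$. They compare the method to Dorfman's pooled testing [7].

A small example shows where the comparison breaks down. Two sensors each produce one of two shapes, $a$ or $b$. During training they always agree. At some test time, the first produces $a$ and the second produces $b$. Neither sensor has done anything new, but the sum $a+b$ has never been seen. A pool of healthy specimens always tests negative, while a pool of normal time series need not. The appendix of [1] notes this difficulty and avoids it by assuming a common period.

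The choice of pools therefore matters. An analyst with hindsight would pool the dimensions that recur together, and would regroup them whenever the system changed regime. She might need one pool or hundreds. *Can an algorithm match her running time without knowing her pools?*

We show that it can. The algorithm keeps weights on the lags at which neighbors have been found and shares them across dimensions and time. It runs a full search only when lags sampled from these weights fail. Our contributions are:

- An exact discord algorithm whose running time is governed by the best pooling in hindsight, even when the pools change over time (Theorems 1 and 2).
- An unconditional lower bound that matches its number of distance calls up to logarithmic factors (Theorem 3).
- A proof that the best hash function is NP-hard to approximate (Theorem 4), although its running time can be matched (Corollary 1).
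- Nearly linear time for noisy periodic data, including data on which every fixed grouping needs almost $d$ groups (Section IV).

## II. Background

### A. Related Work

The closest work is the sketch of [1]. Later multidimensional matrix profile methods start from the full distance tensor, which costs $O(dNn)$ [5], [6]. For one dimension, HOT SAX [2] abandons a candidate once it has a close neighbor, SCRIMP++ [4] and HOT SAX Time [8] reuse a neighbor's lag at adjacent times, and MERLIN [9] searches over a distance threshold. We use all three ideas. The speedups in those works are established by experiment, and we know of no earlier bound for discord mining in terms of an optimal pooling.

With a single test position, our problem becomes that of finding a 1 in every row of a Boolean matrix whose rows are covered by a few columns. Awerbuch et al. [10] studied such searches for recommendation systems, and sampling algorithms for set cover appear in [11]. We claim no novelty for this case. Our weight update is the doubling rule of Littlestone [12] and Clarkson [13], used as in online set cover [14]. Keeping one learner per dyadic interval is standard in adaptive online learning [15].

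The additional difficulty here is that a block has an unknown set of dimensions and an unknown extent in time. Checking each candidate lag across the data would cost $dN$ per candidate. Our algorithm and its charging argument reduce the cost to $\tilde O(n+d)$ distance calls per block, however large the block is.

### B. Definitions and Notation

Write $[n]=\{0,\dots,n-1\}$. Subsequences have length $m\le n$, and none is constant. The data are integers of $O(\log(dNn))$ bits, and time is measured on a word RAM. The notation $\tilde O$ hides powers of $\log(dNn)$. *With high probability* means with probability at least $1-(dNn)^{-c}$, for any chosen constant $c$.

**Definition 1.** A *cell* is a pair $(j,i)\in[d]\times[N]$. For a *lag* $\ell\in[n]$, let $D(j,i,\ell)$ be the $z$-normalized Euclidean distance between test subsequence $i$ and training subsequence $(i+\ell)\bmod n$, both in dimension $j$. The *score* of the cell is $\min_\ell D(j,i,\ell)$. A *discord* is a cell of maximum score, and $\sigma^*$ denotes that score.

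This is the dimensional discord of [1]. For a self-join, give trivial matches a value larger than every distance.

**Definition 2.** At threshold $\tau$, a lag $\ell$ *matches* the cell $(j,i)$ if $D(j,i,\ell)<\tau$. A cell that no lag matches is *flagged*. The number of flagged cells is $e(\tau)$.

To see what a negative pooled test certifies, fix a time and a lag. Let $\Delta_j$ be the difference of the two normalized subsequences in dimension $j$. With independent random signs $\xi_j$,
$$E\Big\|\sum_{j\in J}\xi_j\Delta_j\Big\|^2=\sum_{j\in J}\|\Delta_j\|^2 .$$
If this is below $\tau^2$, then the lag matches every member of $J$. We require only this last property of a pool, so the analyst with hindsight is not penalized for accumulated noise.

**Definition 3.** The *pool number* $k(\tau)$ is the least number of groups in a partition of the dimensions such that, at each time, the unflagged cells of each group have a common matching lag.

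We now allow her more. Pools may change, one test may clear a whole interval, and a pool may draw on a menu of lags.

**Definition 4.** Let $J\subseteq[d]$, and let $I\subseteq[N]$ be an interval. The set $J\times I$ is a *block* if there is a nonempty set $\Lambda$ of lags such that each cell of $J\times I$ is matched by at least half of $\Lambda$. The *block number* $s(\tau)$ is the least total number of blocks and single cells that together cover all cells.

The function $s$ is nonincreasing, and
$$e(\tau)\le s(\tau)\le k(\tau)N+e(\tau). \tag{1}$$
We write $s^*=s(\sigma^*)$ and $k^*=k(\sigma^*)$.

After linear preprocessing, three standard operations are available [3], [4].

- A *distance call* evaluates one entry of $D$ in $O(m)$ time.
- A *sweep* evaluates $D(j,i,\ell)$ for fixed $j,\ell$ and all $i$ in an interval $I$, in $O(|I|+m)$ time.
- A *profile* evaluates all $n$ lags of one cell in $\tilde O(n)$ time. This is also the cost of one pooled test.

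## III. Algorithm

The method has two stages. Flagging lists all cells whose score reaches a given threshold. Detection searches for a threshold at which this list is nonempty and cheap to compute.

### A. Flagging

Arrange $[N]$ in the usual binary tree of *dyadic intervals*, with $H=1+\lceil\log_2N\rceil$ levels. Each node $I$ has a weight $w_I(\ell)$ for each lag. Write $w_I(F)$ for the weight of a set $F$ of lags, and $\|w_I\|$ for the total weight. Weights start at zero, and a node's array is allocated when first updated. Let $\lambda$ be an integer that is a sufficiently large multiple of $\log(dNn)$.

```
Algorithm 1: FLAG(τ)
 1  U ← all cells                                      ▷ unresolved cells
 2  while U is not empty
 3     pick any (j,i) in U
 4     for each dyadic I containing i, from leaf to root
 5        W_I ← λ independent uniform samples from U ∩ ({j}×I)
 6        C_I ← ⌈λ‖w_I‖⌉ independent lags, drawn in proportion to w_I
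 7        if some ℓ in C_I matches at least λ/4 of the samples W_I  ▷ hit
 8           sweep (j,I,ℓ) and delete the matched cells from U
 9           go to line 2
10     for each dyadic I containing i                               ▷ miss
11        F_I ← all lags that match at least λ/4 of the samples W_I
12        w_I(ℓ) ← 2·w_I(ℓ) + 1/n for every ℓ in F_I
13     compute the score of (j,i), and report it if it is at least τ
14     delete (j,i) from U
```

Samples are counted with multiplicity. Line 7 uses distance calls or profiles, whichever is cheaper. Lines 11 and 13 use profiles.

Two choices matter for the running time. A miss updates every scale, because the extent of the block containing the cell is unknown. The scales are tried from the bottom up, so that the successful attempt can pay for the failed ones.

### B. Detection

The usual best-so-far threshold is unsuitable, because $s(\tau)$ may greatly exceed $s^*$ when $\tau<\sigma^*$. We use a binary search with a time budget. Distances are represented by integer keys in $\{0,\dots,R\}$ that preserve order and ties, with $R$ polynomial in $dNn$ (see the Appendix).

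```
Algorithm 2: DETECT
 1  for B = 1, 2, 4, ...
 2     lo ← 0;  hi ← R
 3     while lo ≤ hi
 4        τ ← ⌊(lo+hi)/2⌋;  run FLAG(τ) afresh for at most B steps
 5        if the run did not finish:     lo ← τ+1
 6        else if it reported nothing:   hi ← τ−1
 7        else return the reported cell of largest score
```

### C. Addition/Deletion of Dimensions

Fix a threshold. To add a dimension, put its cells in $U$ and resume Algorithm 1 with the current weights. To delete a dimension, discard its reported cells.

The analysis allows any choice in line 3 and uses fresh randomness at every step. Theorem 1(a) therefore bounds the total time of a session, with $d$ and $s(\tau)$ taken over all dimensions ever added. This holds even if new dimensions are chosen in response to earlier answers. Only a polynomial upper bound on $d$ is needed in advance, to set $\lambda$.

### D. Analysis of Running Time

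We state the guarantees here and prove them in the Appendix.

**Theorem 1.**

(a) Algorithm 1 always reports exactly the flagged cells and their scores. With high probability, it takes time
$$\tilde O\big(d(n+N)+s(\tau)(n+dm)\big).$$
When implemented by distance calls alone, it makes $\tilde O(dN+s(\tau)(n+d))$ of them with high probability.

(b) Algorithm 2 always returns an exact discord. With high probability, it meets the same bounds with $s^*$ in place of $s(\tau)$.

The bounds on distance calls hold for every table $D$ with entries of $O(\log(dNn))$ bits, whether or not it comes from a time series. Combining Theorem 1 with (1) answers our question for fixed pools.

**Corollary 1.** If $dm=O(n)$ and the discord is unique, it can be found exactly in time $\tilde O(d(n+N)+k^*Nn)$ with high probability.

Up to logarithmic factors, this is the time that the sketch of [1] would take if it were handed the best hash function. The condition $dm=O(n)$ describes realistic sizes: the payment data of [1] has $dm\approx36{,}000$ and $n\approx30{,}600$.

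If the blocks remain valid at a slightly smaller threshold, the factor $m$ can be removed. The answer is still exact.

**Theorem 2.** Given $\varepsilon\in(0,1/2]$, an exact discord can be found with high probability in time
$$\tilde O\Big(\varepsilon^{-2}\big(d(n+N)+s((1-\varepsilon)\sigma^*)\,(n+d)\big)\Big).$$

The number of distance calls is nearly optimal over the whole range from a constant number of blocks to brute force.

**Theorem 3.** Let $4\le s\le N\min(n,d)$. Suppose a randomized algorithm makes at most $T$ distance calls and finds a discord with probability at least $2/3$ on every table $D$ with $s^*\le4s$. Then $T=\Omega(dN+s(n+d))$.

This bound concerns arbitrary tables. It does not exclude faster methods that exploit Euclidean geometry.

One might try to obtain Corollary 1 by first learning a nearly optimal hash function. That is intractable in general.

**Theorem 4.** For every $\varepsilon>0$, it is NP-hard to approximate $k^*$ within a factor $d^{1-\varepsilon}$. This holds even when $m=3$, $dm\le n$, and the discord is unique.

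## IV. Case Studies

We bound the block number in two models of data. Both studies are analytical, and both use the following fact.

**Lemma 1.** Suppose the cells are partitioned into $a$ sets $J\times I$, each with an interval $I$ and a nonempty menu of lags. If the condition of Definition 4 fails at only $b$ cells in total, then $s(\tau)\le a+3b$.

*Proof.* If dimension $j$ has $t\ge1$ failing cells in $J\times I$, remove it from $J$. Cover $\{j\}\times I$ by $t$ single cells and at most $t+1$ blocks. This adds at most $3t$ sets. ∎

### A. Changing Regimes

Call a function from times to lags a *clock*. Suppose that at each time every dimension follows one of $k$ clocks, and that all but $b$ cells are matched by the lag of their clock. Let the clocks change lag $c$ times in total, and let the dimensions change clock $v$ times in total. Then
$$s(\tau)\le k+c+2v+3b .$$

Indeed, the clocks have $k+c$ maximal intervals of constant lag. For each one, take the dimensions that follow that clock throughout the interval. The remaining cells form one-dimensional pieces of constant lag, each adjacent to a change of clock. There are at most $2v$ such pieces, and Lemma 1 applies.

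### B. Periodic Data

Suppose dimension $j$ has a period $p_j\le n/8$ and a template subsequence for each phase modulo $p_j$. Training position $t$ has phase $t$, and test position $i$ has phase $i+t_0$ for a fixed offset $t_0$. Call a subsequence *irregular* if its distance from its template is at least $\tau/2$.

Assume that in each dimension and phase, at most a quarter of the training subsequences are irregular. Assume also that $b$ test subsequences are irregular in total. The noise is otherwise arbitrary. If the periods take $g$ distinct values, then
$$s(\tau)=O\big(g\lceil N/n\rceil+b\big). \tag{2}$$

To prove this, cut $[N]$ into $O(\lceil N/n\rceil)$ intervals $I$ of length at most $\lceil n/8\rceil$, and group the dimensions by their period $p$. At least $7n/8$ consecutive integers $\ell$ satisfy $I+\ell\subseteq[n]$, and they are distinct modulo $n$. Let $\Lambda$ consist of those congruent to $t_0$ modulo $p$. Then
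$$|\Lambda|\ge \frac{7n}{8p}-1\ge\frac{3n}{4p}.$$
A phase has at most $n/p+1\le9n/(8p)$ training positions. At most $9n/(32p)<|\Lambda|/2$ of them are irregular. By the triangle inequality, every regular test subsequence is matched by at least half of $\Lambda$. Lemma 1 gives (2).

Suppose these assumptions hold at $\tau=\sigma^*$, with $N=O(n)$ and $dm=O(n)$. Then the exact discord takes $\tilde O((d+b)n)$ time, with no common period required and no period given to the algorithm. For $N=n$, the sketch of [1] spends order $dn+\sqrt d\,n^2$ time on an approximate answer.

No fixed grouping achieves this. Let dimension $j$ be the indicator of the multiples of the $j$th prime, let $m$ exceed these primes, and let $n\ge8m$. Let the test series continue the training series. At a small positive threshold, two subsequences match only when their separation is divisible by the prime. Every separation is a positive integer below $n+N+m$, so
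$$k(\tau)\ge d/\log_2(n+N+m).$$
For $N=n$, the best fixed grouping thus uses $\Omega(dn/\log n)$ pooled tests, while $s(\tau)=O(d)$.

## V. Conclusion

When $dm=O(n)$, not knowing which dimensions to pool costs only logarithmic factors in time and nothing in accuracy. The guarantee depends on the input, so it promises no speedup on data without shared or persistent alignments. We have neither optimized the logarithmic factors nor implemented the method, and we make no claim about its speed in practice. It remains open whether Corollary 1 holds for all $d$.

## Appendix

### a) Analysis of Flagging

A cell leaves $U$ only when a matching lag has been exhibited or its score has been computed. The output is therefore always correct. Every iteration of the while loop deletes a cell, so there are at most $dN$ iterations.

For each execution of lines 5–6, define $F_I$ as in line 11, whether or not the algorithm computes it. The test in line 7 succeeds exactly when $C_I$ meets $F_I$.

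**Lemma 2.** With high probability, every execution of lines 5–6 satisfies the following.

(i) Each lag in $F_I$ matches at least one eighth of $U\cap(\{j\}\times I)$.

(ii) If $w_I(F_I)>1$, then $C_I$ meets $F_I$.

*Proof.* Condition on the history before line 5. By Hoeffding's inequality, a lag that matches less than one eighth of the set enters $F_I$ with probability at most $e^{-2\lambda/64}$.

Now condition on $W_I$ as well, which fixes $F_I$. If $w_I(F_I)>1$, then $C_I$ avoids $F_I$ with probability at most
$$(1-1/\|w_I\|)^{\lambda\|w_I\|}\le e^{-\lambda}.$$
There are at most $dNH$ executions. The total failure probability is at most $dNH(n+1)e^{-\lambda/32}$. ∎

Assume from now on that (i) and (ii) hold throughout the run. Let $M$ be the total number of misses. Let $K_I$ be the number of misses whose cell $(j,i)$ has $i\in I$.

**Lemma 3.** At all times, $\|w_I\|\le2K_I$ and $w_I(\ell)\le3$. Each weight is updated at most $L=\log_2(3n+1)$ times.

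*Proof.* At a miss, $C_I$ avoids $F_I$ for every dyadic $I\ni i$. By (ii), $w_I(F_I)\le1$. The update adds $w_I(F_I)+|F_I|/n\le2$ to the total weight. Each updated weight was at most $1$, so it becomes at most $3$. After $t$ updates a weight equals $(2^t-1)/n$, so $t\le L$. ∎

**Lemma 4.** $M\le6HL\,s(\tau)$.

*Proof.* Fix an optimal cover. Each of its single cells is the cell of at most one miss. Split each of its blocks into at most $2H$ blocks $J\times I$ with $I$ dyadic, keeping the same menu $\Lambda$.

Consider a miss at $(j,i)\in J\times I$. Every sample in $W_I$ belongs to this block, so it is matched by at least half of $\Lambda$. On average, then, a lag in $\Lambda$ matches at least half of the samples. A lag outside $F_I$ matches less than a quarter of them. With $\phi=|\Lambda\cap F_I|/|\Lambda|$, we obtain
$$\phi+\tfrac14(1-\phi)\ge\tfrac12,\qquad\text{so}\qquad \phi\ge\tfrac13 .$$

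Each such miss therefore updates at least $|\Lambda|/3$ of the weights $w_I(\ell)$ with $\ell\in\Lambda$. By Lemma 3, these weights receive at most $L|\Lambda|$ updates in total. Hence $J\times I$ contains at most $3L$ misses. Summing over the cover proves the claim. ∎

*Proof of Theorem 1(a).* Store the unresolved times of each dimension in a balanced search tree with subtree counts. Store prefix sums of each allocated weight array. Each sample and each deletion then takes logarithmic time.

An iteration that ends in a miss needs at most $O(H\lambda)$ profiles. Since $|C_I|\le3\lambda n$, all its other work also takes $\tilde O(n)$ time. The misses cost $\tilde O(Mn)$ in total.

Consider an iteration that ends in a hit in dimension $j$ at node $I$. Then $C_I$ is nonempty, so $K_I\ge1$. Every node $I'$ tried in this iteration is $I$ or a descendant of $I$. Thus
$$|C_{I'}|\le2\lambda K_{I'}\le2\lambda K_I.$$
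All executions of line 7 in this iteration therefore need only $\tilde O(K_I)$ distance calls. Including the sweep, the iteration takes time $\tilde O(K_Im+|I|)$.

By (i), this hit removes at least one eighth of $U\cap(\{j\}\times I)$. So each pair $(j,I)$ has at most $1+\log_{8/7}N$ hits. Each level of the tree partitions $[N]$, which gives $\sum_I|I|=HN$ and $\sum_IK_I=HM$. The hits cost
$$\tilde O\Big(d\sum_I(K_Im+|I|)\Big)=\tilde O(dMm+dN)$$
in total. Adding the preprocessing and applying Lemma 4 gives the time bound.

If everything is done by distance calls, a miss uses $\tilde O(n)$ calls and a hit uses $\tilde O(K_I+|I|)$. The same sums give $\tilde O(dN+M(n+d))$ calls, and this also bounds the remaining work. The count uses no property of the table $D$. ∎

### b) Analysis of Detection

We first define the keys. For subsequences $x,y$ with correlation $\rho$, the squared distance is $2m(1-\rho)$. Here $\rho=A/\sqrt{V_xV_y}$, where
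$$A=m\sum_t x_ty_t-\sum_t x_t\sum_t y_t,\qquad V_x=m\sum_t x_t^2-\Big(\sum_t x_t\Big)^2$$
are integers, and $V_y$ is defined likewise.

Let $Q$ be a polynomially bounded integer with $Q\ge V_xV_y$ for all pairs. Then $\rho|\rho|$ is a fraction with denominator at most $Q$, and distinct such fractions differ by at least $Q^{-2}$. Hence the key
$$\big\lfloor Q^2(1-\rho|\rho|)\big\rfloor\in\{0,\dots,2Q^2\}$$
preserves order and ties. The same representation shows that every nonzero distance is at least $Q^{-1/2}$. Replacing distances by keys changes neither the discords nor $s^*$.

*Proof of Theorem 1(b).* A finished run that reports any cell reports all discords. The returned cell is therefore correct.

Take the first budget $B$ that reaches the bound of part (a) for $s^*$. Since $s$ is nonincreasing, with high probability every run at this budget with $\tau\ge\sigma^*$ finishes. In that event, an unfinished run implies $\tau<\sigma^*$. A finished run with no report always implies $\tau>\sigma^*$.

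So $\sigma^*$ stays in the search range, and the loop cannot end without returning. This budget and all earlier ones cost $O(B\log R)$ together. The same argument applies to the implementation by distance calls. ∎

### c) Removing the Subsequence Length

*Proof of Theorem 2.* We may assume $\varepsilon\ge1/(dNn)$, since otherwise brute force meets the bound. Put $\gamma=\varepsilon/4$.

By [16], a random matrix with $q=O(\gamma^{-2}\log(dNn))$ rows and independent entries $\pm1/\sqrt q$ preserves all distances among the normalized subsequences within a factor $1\pm\gamma/2$, with high probability. As in [17], their images can be computed in time $\tilde O(qd(n+N))$, using $q$ convolutions per series together with the sliding means and variances.

Compute distances between images to $O(\log(dNn))$ bits, and replace estimates below $Q^{-1/2}/2$ by zero. This defines a table $\tilde D$ whose entries cost $\tilde O(q)$ each and satisfy
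$$(1-\gamma)D\le\tilde D\le(1+\gamma)D .$$

Run Algorithm 2 on $\tilde D$ to obtain its largest score $\tilde\sigma$. This lies between $(1-\gamma)\sigma^*$ and $(1+\gamma)\sigma^*$. Put $r=(1-\gamma)/(1+\gamma)$, and run Algorithm 1 on $\tilde D$ at $\tau=r\tilde\sigma$. Compute the true scores of the reported cells and return a cell with the largest one.

A true discord has score at least $(1-\gamma)\sigma^*\ge\tau$ in $\tilde D$. It is therefore reported, and the answer is exact.

For the running time, note that $1-\varepsilon\le r^2$. An entry with $D<(1-\varepsilon)\sigma^*$ thus satisfies
$$\tilde D<(1+\gamma)r^2\sigma^*=r(1-\gamma)\sigma^*\le\tau\le\tilde\sigma .$$
The block numbers of $\tilde D$ at $\tau$ and at $\tilde\sigma$ are consequently at most $s((1-\varepsilon)\sigma^*)$. By (1), so is the number of reported cells, each of which needs one profile. The bound on distance calls in Theorem 1 completes the proof. ∎

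### d) The Lower Bound

*Proof of Theorem 3.* Fix a set $X$ of at least four cells and an integer $r\in\{1,\dots,n\}$. Build a table with entries in $\{0,1\}$ as follows. Cells outside $X$ have only zeros. Each cell of $X$ has exactly one zero, at an independent uniform lag in $[r]$. Finally, choose $x\in X$ uniformly and change its zero to a one. Then $x$ is the unique discord, and at $\sigma^*=1$ the matches are the zeros.

Run the algorithm for up to $T$ calls on the table as it was before the last change. Let $Z$ be the number of cells of $X$ whose zero it finds. With the same coins, it behaves identically on the changed table unless it finds the zero of $x$. Since $x$ is independent of this run, the success probability is at most $(E[Z]+1)/|X|$.

Fix the coins and the entries of all cells but one. Until the zero of that cell is found, the order in which its entries are queried is determined. So the zero is found within the first $\lfloor r/4\rfloor$ calls to that cell with probability at most $1/4$. At most $4T/r$ cells receive more calls than this. Hence $E[Z]\le|X|/4+4T/r$.

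Since $|X|\ge4$, success probability $2/3$ requires
$$T\ge r|X|/24 .$$
We apply this in two ways.

- Let $X$ be any $s$ cells, and let $r=n$. Lemma 1 gives $s^*\le1+3s\le4s$, so $T\ge sn/24$.
- Let $X$ be all cells, and let $r=\lceil s/N\rceil$. If $r=1$, Lemma 1 gives $s^*\le4$. Otherwise, grouping the cells by their time and the lag of their zero gives $s^*\le rN+1\le4s$. In both cases, $T\ge dN\lceil s/N\rceil/24\ge\max(dN,sd)/24$. ∎

### e) Hardness of Finding the Pools

*Proof of Theorem 4.* For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number $\chi$ of a graph on $\nu$ vertices within a factor $\nu^{1-\varepsilon}$ [18]. Take a graph with at least one edge. List its edges as $\{u_f,v_f\}$ for $f\in[E]$, with repetitions so that $E\ge\nu$.

Set $m=3$. Encode a list of integer labels $a_0,a_1,\dots\ge2$ by concatenating the triples $(0,1,a_f)$ and appending $0,1$. The subsequences at positions $3f$, $3f+1$ and $3f+2$ are
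$$(0,1,a_f),\qquad(1,a_f,0),\qquad(a_f,0,1).$$
Only the first is increasing. Moreover, $(0,1,a)$ and $(0,1,a')$ have the same normalization only when $a=a'$.

Create one dimension per vertex. Its test labels are $a_f=f+3$ for $f\in[E]$. Its training labels are $b_{2f}=b_{2f+1}=f+3$, with two exceptions for each $f$. In dimension $u_f$ set $b_{2f+1}=2$, and in dimension $v_f$ set $b_{2f}=2$. Thus $N=3E$ and $n=6E$, and every cell so far has score zero.

Add one more dimension whose training series is $0,P,0,P,\dots$. Its test series follows the same pattern, except that the first value is $1$. Its first cell has a positive score of order $1/P$, and its other cells have score zero.

Nonzero distances in the vertex dimensions are at least an inverse polynomial. So a polynomially large $P$ makes $\sigma^*$ smaller than all of them. The discord is then unique, and in the vertex dimensions a match at $\sigma^*$ means distance zero. Also, $dm=3(\nu+1)\le n$.

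The cell $(u_f,3f)$ is matched only by training position $6f$, and $(v_f,3f)$ only by position $6f+3$. Adjacent vertices therefore cannot share a group, so $k^*\ge\chi$.

Conversely, an independent set contains at most one of $u_f$ and $v_f$. One of the training labels $b_{2f},b_{2f+1}$ therefore equals $f+3$ in all its members. This gives them a common lag at times $3f$, $3f+1$ and $3f+2$. Placing the extra dimension in its own group shows that $k^*\le\chi+1$.

Since $d=\nu+1$, approximating $k^*$ within $d^{1-\varepsilon}$ would approximate $\chi$ within $\nu^{1-\varepsilon/2}$ for all large $\nu$. ∎
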